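\documentclass[12pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\itshape}

\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\wt}{\widetilde{w}}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\db}{\bar{d}}
\newcommand{\rb}{\bar{r}}
\newcommand{\ep}{\varepsilon}

\title{\bf Linear Convergence of Robust Global Fr\'echet Regression under Arbitrary Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\large\bf Abstract}
\end{center}

Robust global Fr\'echet regression attaches a penalized weight to each observed object, and is computed by updating the weights and the fitted value in turn. Li, Sugasawa and Katayama (2025) proved that this iteration converges linearly if the response space is bounded and the quadratic penalty parameter $\gamma$ is large. With their constants, $\gamma$ must be so large that no observation can be rejected. We prove linear convergence with no lower bound on $\gamma$, in possibly unbounded metric spaces with a quadratic growth property, when a fraction $\ep$ of the responses is arbitrarily located. From an explicit initial value, a prescribed contraction factor $\theta$ is attained at every rejection threshold that is large relative to the spread of the inliers, except on a set of logarithmic measure $O(\ep/\theta)$. No exceptional set is needed once $\gamma$ exceeds a multiple of $\ep/\theta$ times the threshold. We show that both orders are optimal. The bounds do not involve the sample size, the dimension or the magnitude of the outliers. We also give a condition under which the limit is the global minimizer; for equal regression weights it allows every $\ep<1/2$.

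\bigskip\noindent
{\bf Key words}: forward search; iterative reweighting; maximal inequality; random objects; robust estimation

%---------------------------------------%
\section{Introduction}

The global Fr\'echet regression of \citet{PM19} relates Euclidean covariates to responses in a metric space, such as distributions, covariance matrices and networks \citep{ZM22}. It minimizes a weighted sum of squared distances, so a few remote objects can dominate the fit. \citet{LSK25}, following the Euclidean proposals of \citet{SO11} and \citet{GF16}, gave each observation a weight in $[0,1]$ with an Elastic net penalty, and computed the estimator by alternating minimization. Their main theoretical result (Proposition~2 there) is that the iteration converges linearly when the space is bounded and the quadratic penalty parameter $\gamma$ is large. As explained in Section~\ref{sec:old}, their condition keeps every weight above $3/4$. It therefore leaves open the case in which outliers are actually removed.

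Related results do not settle this case. For Euclidean responses and equal regression weights, the iteration is a mean shift algorithm. \citet{YT23} proved its convergence for a wide class of kernels, at a possibly sublinear rate determined by the {\L}ojasiewicz exponent at the limit. \citet{HFS18} proved finite termination, with a data-dependent bound, for the kernel corresponding to $\gamma=0$. For the Gaussian kernel, \citet{CP07} observed that convergence is linear except at special bandwidths, although the factor can be close to one. \citet{JN13} analyzed iterated rejection in linear regression asymptotically, under assumptions on the error density. \citet{MGJK19} and \citet{PKV22} obtained global linear rates for $\ell_1$-type reweighting in linear models, with a smoothing parameter that changes along the iterations. For random objects, \citet{ZU26} gave {\L}ojasiewicz-type rates for computing the non-robust fit on manifolds, and \citet{IK26} studied the statistical error of a median-of-means estimator. We know of no result that gives a prescribed contraction factor for a fixed, arbitrarily sharp rejection rule under arbitrary outliers, even on the real line.

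In this paper we prove such a result. Let $\tau$ be the rejection threshold and $\ep$ the fraction of outliers. Linear convergence can fail at particular values of $\tau$, however small $\ep$ is. We show that, above a level determined by the inliers, the values of $\tau$ at which a factor $\theta$ is not attained have total logarithmic measure $O(\ep/\theta)$. One exceptional set serves all values of $\gamma$, including $\gamma=0$, and its order cannot be reduced.

The proof starts from the observation, present in \citet{JN13}, that the contraction factor is governed by the density of the residuals at the threshold. In our setting the residuals have no density, and they depend on a fitted value that moves with the threshold. We order the outliers by a version of the forward search \citep{Hadi92,AR00} in which no observation ever leaves the fitted subset. We then apply the maximal inequality of \citet{HL30} to the times at which they enter. Both tools are classical; their use to control the convergence rate appears to be new.

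Section~2 states the convergence results and their optimality, and discusses the initial value and the tuning parameters. Section~3 treats matrix, distribution and nonpositively curved responses, and Section~4 concludes. All proofs are in the Appendix.

%---------------------------------------%
\section{Robust Global Fr\'echet Regression}

\subsection{Weight regularization and the iterative algorithm}

Let $Y_1,\ldots,Y_n$ be points of a complete metric space $(\cU,d)$. Let $X_1,\ldots,X_n$ be covariates with sample mean $\mu_X$ and sample covariance matrix $\Sigma_X$. We fix a covariate value $x$ and write
$$
g_i=1+(X_i-\mu_X)^\top\Sigma_X^{-1}(x-\mu_X).
$$
These regression weights sum to $n$ and may be negative. For $w=(W_1,\ldots,W_n)\in[0,1]^n$ and $\lambda,\gamma\ge0$, the objective function of \citet{LSK25} is
$$
Q(u,w)=L(u,w)+\sum_{i=1}^n\big\{\lambda(1-W_i)+\gamma(1-W_i)^2\big\},\quad
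L(u,w)=\sum_{i=1}^nW_ig_id^2(Y_i,u).
$$
Let $\Qt(u)=\min_wQ(u,w)$. We call $\tau=\lambda+2\gamma$ the \emph{rejection threshold} and assume $\tau>0$. With $a_i=\max(g_i,0)$, minimizing each summand over $W_i$ shows that $\Qt(u)$ is attained at the vector $\wt(u)$ with entries
\begin{equation}\label{eq:W}
\Wt_i(u)=
\begin{cases}
1,& a_id^2(Y_i,u)\le\lambda,\\
\{\tau-a_id^2(Y_i,u)\}/(2\gamma),&\lambda<a_id^2(Y_i,u)\le\tau,\\
0,& a_id^2(Y_i,u)>\tau .
\end{cases}
\end{equation}
Writing $\Phi(w)$ for the minimizer of $L(\cdot,w)$, the algorithm is
$$
u^{(s+1)}=T(u^{(s)}),\qquad T(u)=\Phi(\wt(u)).
$$

We refer to this as the \emph{original} version. It never downweights an observation with $g_i<0$, so it offers no protection against outliers at such indices. We therefore also consider the \emph{symmetrized} version, which uses $a_i=|g_i|$ in (\ref{eq:W}). Our statements hold for both versions unless we say otherwise.

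\subsection{On the existing convergence condition}\label{sec:old}

\citet{LSK25} assume that $d(Y_i,u)\le D_u$ for all $i$ and $u$, that $|g_i|\le D_g$, and that the weights sum to at least $\xi_0n$ for some $\xi_0\in(0,1)$. They also assume that $d^2(Y_i,\cdot)$ and $\Phi$ are Lipschitz, with constants $L_d$ and $C_u$. Their contraction factor is $\rho=\sqrt nC_uL_dD_g/(2\gamma)$. The constants they compute for matrix and distribution responses give
$$
\rho\ \ge\ \frac{D_g^2D_u^2(\xi_0+D_g)}{\gamma\xi_0^2}\ \ge\ \frac{2D_gD_u^2}{\gamma},
$$
since $D_g\ge1$. Thus $\rho<1$ implies $g_id^2(Y_i,u)<\gamma/2$, and then $\Wt_i(u)>3/4$ for all $i$ and $u$. A guarantee that covers rejection must allow $\tau$ to be much smaller than the squared distance to the outliers.

\subsection{Convergence property of the algorithm}

We work under the following conditions.

\begin{itemize}
\item[(A1)] $|g_i|\le D_g$ for all $i$.

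\item[(A2)] There are $\xi>0$ and $c\in(0,1]$ such that, for every $w$ in $\cW=\{w\in[0,1]^n:\sum_iW_ig_i\ge\xi n\}$, the minimizer $\Phi(w)$ exists and
$$
L(v,w)-L(\Phi(w),w)\ge c\,\xi n\,d^2(v,\Phi(w))\qquad\text{for all }v\in\cU .
$$

\item[(A3)] The set $I\subset\{1,\ldots,n\}$ contains every $i$ with $a_i=0$, and
$$
\sum_{i\in I}g_i+\sum_{i\notin I}\min(g_i,0)\ge2\xi n .
$$

\item[(A4)] $n\ge B$, where $B=D_g/(c\xi)$.
\end{itemize}

Condition (A2) is the quadratic growth condition that is standard for Fr\'echet means \citep[e.g.][]{PM19,IK26}. It takes the place of the two Lipschitz conditions of Section~\ref{sec:old}, and we verify it in Section~3. The set $I$ in (A3) plays the role of the inliers. It need not be known, and nothing is assumed about $Y_i$ for $i\notin I$. Conditions (A1) and (A3) imply $B\ge2$. With $1_I$ the indicator vector of $I$, put
$$
\ep=1-|I|/n,\qquad u_I=\Phi(1_I),\qquad r=\max_{i\in I}d(Y_i,u_I).
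$$
The left side of the inequality in (A3) is at least $n(1-\ep D_g)$, so that inequality holds with $\xi=1/4$ whenever $\ep D_g\le1/2$.

Let $\cV(b)=\{u\in\cU:D_gd^2(u,u_I)\le b^2\tau\}$. We say that the algorithm \emph{converges at rate $\theta$ on $\cV(b)$} if $T$ is defined on $\cV(b)$ and maps it into itself, and there is $u^*\in\cV(b)$ such that
$$
d(u^{(s)},u^*)\le\theta^sd(u^{(0)},u^*)\qquad\text{for all }u^{(0)}\in\cV(b)\text{ and }s\ge0 .
$$
The logarithmic measure of $E\subset(0,\infty)$ is $|E|_{\log}=\int_Ed\tau/\tau$. Our main result is the following.

\begin{prp}\label{prp:main}
Assume (A1)--(A4) and let $0<\theta\le1/(2B)$. There is a set $E\subset(0,\infty)$, not depending on $(\lambda,\gamma)$, with
$$
|E|_{\log}\le512B^2\,\frac{\ep}{\theta}
$$
and the following property. Let $\lambda,\gamma\ge0$ satisfy $\tau\ge(128B/\theta)^2D_gr^2$ and at least one of
$$
{\rm(a)}\ \ \tau\notin E,\qquad\qquad{\rm(b)}\ \ \gamma\ge32B\,\frac{\ep}{\theta}\,\tau .
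$$
Then:
\begin{itemize}
\item[(i)] The algorithm converges at rate $\theta$ on $\cV(1/(5B))$, and $u^*\in\cV(\theta/3)$.
\item[(ii)] For the original version, $u^*$ is the unique minimizer of $\Qt$ on $\cV(1/(5B))$.
\item[(iii)] If all $g_i\ge0$ and $D_g\ep n\le(1-\theta)\sum_{i\in I}g_i$, then $u^*$ is the unique minimizer of $\Qt$ on $\cU$.
\end{itemize}
\end{prp}

The lower bound on $\tau$ involves the radius $r$ of the inliers and not the size of the space. Every observation with $a_id^2(Y_i,u_I)\ge4\tau$ has weight zero at every step. The admissible thresholds form a half-line of infinite logarithmic measure, from which only a set of finite measure is removed. Outside that set, $\tau$ may be divided between $\lambda$ and $2\gamma$ in any way.

When all $g_i=1$, part (iii) applies to every $\ep<1/2$ for small enough $\theta$. The value $1/2$ cannot be increased, because two distant clusters of equal size give two global minimizers. The sign condition in (iii) is also needed: if some $g_i<0$ and $\cU$ is unbounded, then $\Qt$ is unbounded below.

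For small $\gamma$ the constants improve, and the lower bound on $\tau$ no longer depends on $\theta$ or $B$.

\begin{prp}\label{prp:narrow}
Assume (A1)--(A4) and let $0<\theta\le1/2$. There is a set $E'$, not depending on $(\lambda,\gamma)$, with $|E'|_{\log}\le256B\ep/\theta$, such that the algorithm converges at rate $\theta$ on $\cV(1/10)$ whenever $0\le\gamma\le\lambda/7$, $\tau\ge4D_gr^2$ and $\tau\notin E'$. If in addition $\gamma=0$, then $u^{(s)}=u^*$ for all $s\ge1+\log n/\log(1/\theta)$.
\end{prp}

\subsection{Optimality of the conditions}

Take $\cU=\mathbb R$ and $x=\mu_X$, so that all $g_i=1$. Let $Y_i=0$ for $i\in I$, with $0<\ep\le1/2$ and $n\ge4$. Then (A1)--(A4) hold with $D_g=c=1$, $\xi=1/4$, $B=4$ and $r=0$, and the ball in Proposition~\ref{prp:main} is $\cV(1/20)$.

\begin{prp}\label{prp:lower}
In this setting, let $0<\theta<1$. Each of the following holds for a suitable placement of the $\ep n$ outliers.
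\begin{itemize}
\item[(i)] If $n\ge\max(50,2/\theta)$, there is a set $F$ with $|F|_{\log}\ge3\ep/(4\theta)$ such that every $\tau\in F$ equals $\lambda+2\gamma$ for a pair $(\lambda,\gamma)$ at which the algorithm does not converge at rate $\theta$ on $\cV(1/20)$.
\item[(ii)] If $\ep\le\min(1/20,2\theta/3)$, there is a pair with $\gamma\ge\ep\tau/(3\theta)$ at which the algorithm does not converge at rate $\theta$ on $\cV(1/20)$.
\item[(iii)] If $\ep\le1/20$, there are a pair with $\gamma\ge2\ep\tau/3$ and an initial value in $\cV(1/20)$ for which the distance from $u^{(s)}$ to its limit is of exact order $1/s$.
\end{itemize}
\end{prp}

Thus the order $\ep/\theta$ is optimal both in the bound on $|E|_{\log}$ and in condition (b). By (iii), no theorem can give linear convergence for all tuning parameters, even under very light contamination.

\subsection{Selection of the initial value and the tuning parameters}

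Some restriction on $u^{(0)}$ is unavoidable, since all adjustable weights vanish far from the data. We use the following rule, which is due to \citet{NY83} and \citet{HS16}. For each $j$, find the smallest closed ball centered at $Y_j$ that contains more than half of the observations. Let $Y_{\hat\jmath}$ be a center for which this radius is least.

\begin{prp}\label{prp:init}
Assume (A1)--(A4).
\begin{itemize}
\item[(i)] If $\ep<1/2$, then $d(Y_{\hat\jmath},u_I)\le3r$. Hence $Y_{\hat\jmath}\in\cV(1/(5B))$ for every $\tau$ allowed in Proposition~\ref{prp:main}.
\item[(ii)] If $d(Y_i,u)\le D_u$ for all $i$ and $u$, the non-robust fit $\Phi(1,\ldots,1)$ is within distance $B\ep D_u$ of $u_I$. Hence it lies in $\cV(1/(5B))$ when $\tau\ge25B^4D_g\ep^2D_u^2$.
\item[(iii)] If, under the assumption of (ii), $\gamma>BD_gD_u^2$, then $T$ is a contraction of $\cU$ with factor $BD_gD_u^2/\gamma$.
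\end{itemize}
\end{prp}

Part (ii) concerns the initial value used by \citet{LSK25}. For fixed $B$, $D_g$ and $\theta$, their requirement $\gamma\gtrsim D_u^2$ becomes $\tau\gtrsim r^2+\ep^2D_u^2$ together with (a) or (b). Part (iii) recovers their large-$\gamma$ conclusion under our conditions. With the initial value in (i), $D_u$ plays no role.

The exceptional set can be avoided by shifting the tuning grid at random. Let $\tau_0>0$ satisfy the lower bound in Proposition~\ref{prp:main}, let $H>0$, and let $U$ be uniform on $[0,1]$. Put $\tau_j=\tau_0\exp\{(j-U)H\}$ for $j\ge1$. Then $\sum_jP(\tau_j\in E)\le|E|_{\log}/H$. So, at the given $x$ and with probability at least $1-512B^2\ep/(\theta H)$, Proposition~\ref{prp:main} applies to all pairs $(\lambda,\gamma)$ whose threshold is on the grid. In particular, it applies to a pair chosen among them by an information criterion.

%---------------------------------------%
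\section{Illustrative Models}

\subsection{Network and matrix responses with the Frobenius metric}

Let $\cU$ be a closed convex subset of a Hilbert space. Examples are all matrices of a given size, the positive semidefinite matrices, and the graph Laplacians. For $w\in\cW$, put $S=\sum_iW_ig_i$ and $\bar Y=S^{-1}\sum_iW_ig_iY_i$. Up to an additive constant, $L(v,w)$ equals $S\|v-\bar Y\|^2$. Hence $\Phi(w)$ is the projection of $\bar Y$ onto $\cU$, and the projection inequality gives
$$
L(v,w)-L(\Phi(w),w)\ge S\|v-\Phi(w)\|^2 .
$$
Condition (A2) therefore holds with $c=1$ and any $\xi>0$, whatever the signs of the $g_i$. If $\ep D_g\le1/2$, we may take $B=4D_g$. No assumption on the distribution of the covariates is needed.

\subsection{Distribution responses with the Wasserstein distance}

Quantile functions identify the $L_2$-Wasserstein space on the real line with the closed convex cone of nondecreasing functions in $L^2(0,1)$. The preceding argument applies with the same constants. The update is the projection onto this cone of the weighted average of the quantile functions, and it equals the average whenever the latter is nondecreasing.

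\subsection{Responses in a space of nonpositive curvature}

Let $\cU$ be a Hadamard space, such as a space of phylogenetic trees or the positive definite matrices with the affine-invariant metric. By \citet[Propositions 4.3 and 4.4]{Sturm03}, a finitely supported probability measure $P$ on $\cU$ has a barycenter $z$, and $\int\{d^2(y,v)-d^2(y,z)\}P(dy)\ge d^2(v,z)$ for all $v$. Hence (A2) holds with $c=1$ and any $\xi>0$ at each $x$ for which all $g_i\ge0$.

%---------------------------------------%
\section{Concluding Remarks}

We have shown that the alternating algorithm for robust global Fr\'echet regression converges linearly in the regime where it rejects outliers. A large quadratic penalty is not required. In its place one excludes a set of thresholds of logarithmic measure $O(\ep/\theta)$, or takes $\gamma/\tau$ of order $\ep/\theta$, and neither order can be improved.

The results have some limitations. The numerical constants are conservative, and we do not claim that the powers of $B$ are optimal. The exceptional set depends on $x$. In curved spaces with negative regression weights, (A2) has to be checked case by case. Finally, the results concern the computation of the estimator, and its statistical error requires a separate analysis.

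%---------------------------------------%
\appendix
\bigskip
\begin{center}
{\large\bf Appendix}
\end{center}

\section{Auxiliary Lemmas}

\subsection{Notation and stability of the update}

Put
$$
m=B/n\le1,\quad \db=\sqrt{D_g}\,d,\quad \rb=\sqrt{D_g}\,r,\quad R=\sqrt\tau,\quad h=R-\sqrt\lambda,
$$
and let $e_i(u)=\sqrt{a_i}\,d(Y_i,u)$. Then $e_i(u)\le\db(Y_i,u)$ and $|e_i(u)-e_i(v)|\le\db(u,v)$. The set $\cV(b)$ is the closed $\db$-ball of radius $bR$ about $u_I$. Since $2\gamma=h(R+\sqrt\lambda)$, we have $hR\le2\gamma\le2hR$. From (\ref{eq:W}),
\begin{gather}
\Wt_i(u)=1\ \text{ if }e_i(u)\le R-h,\qquad \Wt_i(u)=0\ \text{ if }e_i(u)>R,\label{eq:w1}\\
1-\Wt_i(u)\le e_i(u)/R,\label{eq:w2}\\
|\Wt_i(u)-\Wt_i(v)|\le\frac{2\db(u,v)}{h}\min\Big\{1,\frac{\max\{e_i(u),e_i(v)\}}{R}\Big\}\quad\text{if }h>0.\label{eq:w3}
\end{gather}
For (\ref{eq:w2}), note that $(e^2-\lambda)/(R^2-\lambda)\le e^2/R^2\le e/R$ when $\sqrt\lambda<e\le R$. For (\ref{eq:w3}), note that the weight, as a function of $e$, has slope at most $e/\gamma\le2e/(hR)$ in absolute value and is constant for $e\ge R$.

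If $A\supset I$, then $\sum_{i\in A}g_i\ge2\xi n$ by (A3). Since $D_g/m=c\xi n$, for $w\in[0,1]^n$ we obtain
\begin{equation}\label{eq:member}
m\|w-1_A\|_1\le1/2\quad\Longrightarrow\quad w\in\cW .
\end{equation}
The first lemma is the usual perturbation argument under quadratic growth.

\begin{lem}\label{lem:stab}
Let $w,w'\in\cW$ agree at every $i$ with $a_i=0$, and let $z=\Phi(w)$ and $z'=\Phi(w')$. Then
$$
\db(z,z')\le\frac m2\sum_{i=1}^n|W_i-W_i'|\,\{e_i(z)+e_i(z')\}.
$$
\end{lem}

\begin{proof}
Adding (A2) for $(w,v)=(w,z')$ and for $(w',z)$ gives
\begin{align*}
2c\xi n\,d^2(z,z')&\le\sum_i(W_i-W_i')g_i\{d^2(Y_i,z')-d^2(Y_i,z)\}\\
&\le d(z,z')\sum_i|W_i-W_i'|\,|g_i|\,\{d(Y_i,z)+d(Y_i,z')\}.
\end{align*}
If $W_i\ne W_i'$, then $|g_i|=a_i$, so $|g_i|d(Y_i,\cdot)\le\sqrt{D_g}\,e_i(\cdot)$. The claim follows from $m=D_g/(c\xi n)$.
\end{proof}

\subsection{Contraction when few residuals are near the threshold}

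Let $A\supset I$ and $z=\Phi(1_A)$. Put $p_i=e_i(z)$ for $i\in A$, and $p_i=2R$ for $i\notin A$. For $0<\delta\le R$, define
$$
J(\delta)=\{i\in A:e_i(z)\ge R-\delta\}\cup\{i\notin A:e_i(z)\le R+\delta\},\qquad
M(\delta)=m\sum_{i\in J(\delta)}p_i .
$$
The set $J(\delta)$ increases with $\delta$, and $e_i(z)\le p_i$ on it. Let $\cN(y)=\{u:\db(u,z)\le y\}$.

\begin{lem}\label{lem:contr}
Let $0<\kappa\le1/16$, $0<y_0\le R$ and $\delta_0=\min(h+y_0,R)$. Suppose that
$$
4\kappa\delta_0\le y_0,\qquad m|J(\delta_0)|y_0\le R/4,\qquad M(\delta)\le\kappa\delta\ \text{ for all positive }\delta\in[h,\delta_0].
$$
Then $\wt(u)\in\cW$ and $T(u)\in\cN(2\kappa\delta_0)$ for all $u\in\cN(y_0)$. Moreover, $T$ has a fixed point $u^*\in\cN(y_0)$ such that $\db(T(u),u^*)\le7\kappa\,\db(u,u^*)$ on $\cN(y_0)$. If $h=0$, then $u^*=z$.
\end{lem}

\begin{proof}
Fix $0<y\le y_0$ and $u,v\in\cN(y)$. Put $\delta=\min(h+y,R)$, so that $\delta\ge y$ and $\delta\in[h,\delta_0]$.

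\emph{Step 1: only the weights in $J(\delta)$ can change.} If $i\in A\setminus J(\delta)$, then $0\le e_i(z)<R-\delta$. This forces $\delta=h+y$, so $e_i(u)<R-h$. If $i\notin A\cup J(\delta)$, then $e_i(u)>R+\delta-y\ge R$. By (\ref{eq:w1}), $\wt(u)$ agrees with $1_A$ outside $J(\delta)$, and so does $\wt(v)$.

\emph{Step 2: distance from $z$.} The hypotheses give
\begin{equation}\label{eq:half}
m\sum_{i\in J(\delta)}\frac{p_i+y}{R}\le\kappa+\frac14\le\frac12 .
\end{equation}
The $i$th entry of $\wt(u)-1_A$ is at most $(p_i+y)/R$ in absolute value. This follows from (\ref{eq:w2}) if $i\in A$, and from $p_i=2R$ otherwise. Thus $m\|\wt(u)-1_A\|_1\le1/2$, and $\wt(u)\in\cW$ by (\ref{eq:member}). On $J(\delta)$ we have $e_i(T(u))\le p_i+\db(T(u),z)$, so Lemma~\ref{lem:stab} gives $\db(T(u),z)\le M(\delta)+\db(T(u),z)/4$. Therefore
\begin{equation}\label{eq:one}
\db(T(u),z)\le2\kappa\delta .
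\end{equation}

\emph{Step 3: distance between two updates.} Put $q=\min\{1,2\db(u,v)/h\}$, with $q=1$ if $h=0$. By (\ref{eq:w2}) and (\ref{eq:w3}), the difference $\Delta_i=|\Wt_i(u)-\Wt_i(v)|$ satisfies $\Delta_i\le q$ and $\Delta_i\le q(p_i+y)/R$. Lemma~\ref{lem:stab}, (\ref{eq:one}) and (\ref{eq:half}) now give
\begin{equation}\label{eq:two}
\db(T(u),T(v))\le m\sum_{i\in J(\delta)}\Delta_i(p_i+2\kappa\delta)\le q\kappa\delta+\frac q2\cdot2\kappa\delta=2\kappa\delta q .
\end{equation}

\emph{Step 4: the fixed point.} Let $y_1=4\kappa h$, so that $y_1\le\min(h/4,y_0)$. If $h>0$, take $y=y_1$, for which $\delta\le5h/4$. By (\ref{eq:one}) and (\ref{eq:two}), $T$ maps the complete set $\cN(y_1)$ into itself and has Lipschitz constant at most $5\kappa<1$ there. So it has a fixed point $u^*\in\cN(y_1)$. If $h=0$, take $u=z$ and let $y\downarrow0$ in (\ref{eq:one}). This gives $T(z)=z$, and we set $u^*=z$.

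Finally, let $u\in\cN(y_0)$ with $\sigma=\db(u,u^*)>0$. Both $u$ and $u^*$ lie in $\cN(y)$ for $y=\min(y_0,y_1+\sigma)$, and then $\delta\le5h/4+\sigma$. Apply (\ref{eq:two}) with $v=u^*$. Since $hq\le2\sigma$ and $q\le1$, we get $\db(T(u),u^*)\le2\kappa(5\sigma/2+\sigma)=7\kappa\sigma$.
\end{proof}

\subsection{The forward search and the exceptional set}

\begin{lem}\label{lem:fs}
Let $0<\alpha\le1/128$. There is a set $E_\alpha$, not depending on $(\lambda,\gamma)$, with $|E_\alpha|_{\log}\le4B\ep/\alpha$ and the following property. If $\tau\notin E_\alpha$ and $\rb\le R/2$, there is $A\supset I$ such that $\db(z,u_I)\le2\alpha R$ and
$$
M(\delta)\le8\alpha\delta\qquad(0<\delta\le R/4).
$$
If moreover $\rb\le\alpha R$, then $M(\delta)\le16B\alpha\delta$ for $0<\delta\le R$.
\end{lem}

\begin{proof}
\emph{Step 1: ordering the outliers.} Start from $A_0=I$, $z_0=u_I$ and $t_0=0$. For $k=1,\ldots,\ep n$, let $i_k$ minimize $e_i(z_{k-1})$ over $i\notin A_{k-1}$, and put
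$$
t_k=\max\{t_{k-1},e_{i_k}(z_{k-1})\},\qquad A_k=A_{k-1}\cup\{i_k\},\qquad z_k=\Phi(1_{A_k}).
$$
This construction does not involve $(\lambda,\gamma)$. Lemma~\ref{lem:stab} gives $\db(z_k,z_{k-1})\le mt_k+(m/2)\db(z_k,z_{k-1})$. Since $m\le1$,
\begin{equation}\label{eq:step}
\db(z_k,z_{k-1})\le2mt_k .
\end{equation}

\emph{Step 2: the exceptional set.} Let $E_\alpha$ be the set of $\tau$ for which there are $0<b_1\le\sqrt\tau\le b_2$ with
$$
m\,\#\{k:b_1\le t_k\le b_2\}>\alpha\log(b_2/b_1).
$$
We bound its measure by the covering proof of the maximal inequality. Let $\nu$ put mass $m$ at $\log t_k$ for each $k$ with $t_k>0$. Its total mass is at most $B\ep$. The strict inequality above persists when $[b_1,b_2]$ is slightly enlarged. Hence $\{\log\sqrt\tau:\tau\in E_\alpha\}$ is a union of open intervals $\mathcal I$ with $\nu(\mathcal I)>\alpha|\mathcal I|$. A compact subset is covered by finitely many of them, and in a minimal subcover no point belongs to three intervals. So the compact subset has length at most $2B\ep/\alpha$. As $\log\tau=2\log\sqrt\tau$, we get $|E_\alpha|_{\log}\le4B\ep/\alpha$.

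Now fix $\tau=R^2\notin E_\alpha$. For $b\ge R$,
\begin{equation}\label{eq:right}
m\,\#\{k:R\le t_k\le b\}\le\alpha\log(b/R)\le\alpha(b-R)/R .
\end{equation}
For $0\le b\le R$,
\begin{equation}\label{eq:left}
\begin{aligned}
m\sum_{k:\,b\le t_k\le R}t_k&=\int_0^Rm\,\#\{k:\max(b,t)\le t_k\le R\}\,dt\\
&\le\alpha\int_0^R\log\frac{R}{\max(b,t)}\,dt=\alpha(R-b).
\end{aligned}
\end{equation}
Let $K\ge0$ be the largest index with $t_K\le R$, and take $A=A_K$, so that $z=z_K$. By (\ref{eq:step}) and (\ref{eq:left}) with $b=0$, we have $\db(z,u_I)\le2\alpha R$. Fix $0<\delta\le R$.

\emph{Step 3: indices outside $A$.} Suppose that $t_k\ge R+2\delta$. Let $l$ be the first index with $t_l\ge R+2\delta$, so that $K<l\le k$. Since $t_l>t_{l-1}$ and $i_k\notin A_{l-1}$,
$$
e_{i_k}(z_{l-1})\ge e_{i_l}(z_{l-1})=t_l\ge R+2\delta .
$$
For $K<j<l$ we have $R<t_j<R+2\delta\le3R$. By (\ref{eq:step}) and (\ref{eq:right}),
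$$
\db(z_{l-1},z)\le6R\cdot2\alpha\delta/R=12\alpha\delta<\delta .
$$
Hence $e_{i_k}(z)>R+\delta$, that is, $i_k\notin J(\delta)$. Every $i_k\in J(\delta)\setminus A$ therefore has $R<t_k<R+2\delta$. By (\ref{eq:right}), these indices contribute at most $2R\cdot2\alpha\delta/R=4\alpha\delta$ to $M(\delta)$.

\emph{Step 4: indices in $A$.} For $i\in I$ we have $e_i(z)\le\rb+2\alpha R$. For $1\le k\le K$, (\ref{eq:step}) and (\ref{eq:left}) give
\begin{equation}\label{eq:inside}
e_{i_k}(z)\le t_k+2m\sum_{j=k}^Kt_j\le t_k+2\alpha(R-t_k)=R-(1-2\alpha)(R-t_k).
\end{equation}

First let $\delta\le R/4$. No index of $I$ lies in $J(\delta)$, because $\rb+2\alpha R<3R/4$. If $k\le K$ and $i_k\in J(\delta)$, then (\ref{eq:inside}) gives $t_k\ge R-2\delta\ge R/2$ and $p_{i_k}\le R\le2t_k$. By (\ref{eq:left}), these indices contribute at most $4\alpha\delta$. Together with Step~3, this gives $M(\delta)\le8\alpha\delta$.

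Now let $\delta>R/4$ and $\rb\le\alpha R$. Then $p_i\le3\alpha R$ for $i\in I$, and $p_{i_k}\le t_k+2\alpha R$ for $k\le K$. Using $mn=B$, (\ref{eq:left}) and Step~3,
$$
M(\delta)\le3B\alpha R+\alpha R+4\alpha\delta\le(12B+8)\alpha\delta\le16B\alpha\delta,
$$
where the last inequality uses $B\ge2$.
\end{proof}

\section{Proof of Proposition~\ref{prp:main}}

Put $\kappa=\theta/8$, $\alpha=\theta/(128B)$ and $E=E_\alpha$. Then $|E|_{\log}\le512B^2\ep/\theta$ and $\kappa=16B\alpha\le1/(16B)$. The lower bound on $\tau$ says that $\rb\le\alpha R$. We claim that there is $A\supset I$ with
\begin{equation}\label{eq:key}
\db(z,u_I)\le2\alpha R,\qquad M(\delta)\le\kappa\delta\ \text{ for all positive }\delta\in[h,R].
\end{equation}
In case (a), this is Lemma~\ref{lem:fs}. In case (b), take $A=I$, so that $z=u_I$. Since $h\ge\gamma/R\ge4B\ep R/\kappa$, the indices outside $I$ contribute at most $2B\ep R\le\kappa\delta/2$ to $M(\delta)$. An index of $I$ can lie in $J(\delta)$ only if $\delta\ge R-\rb\ge R/2$. In that event the indices of $I$ contribute at most $B\rb\le\kappa R/16\le\kappa\delta/8$. This proves (\ref{eq:key}).

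\medskip\noindent
\emph{Part (i).} Apply Lemma~\ref{lem:contr} with $y_0=R/(4B)$. Its first two hypotheses hold because $4\kappa R\le y_0$ and $m|J(\delta_0)|\le B$. Since $2\alpha\le1/(20B)$, we have $\cV(1/(5B))\subset\cN(y_0)$. For $u\in\cN(y_0)$,
$$
\db(T(u),u_I)\le2\kappa R+2\alpha R\le\theta R/3\le R/(6B).
$$
So $T$ maps $\cV(1/(5B))$ into itself, and $u^*=T(u^*)\in\cV(\theta/3)$. The rate follows from $7\kappa\le\theta$.

\medskip\noindent
\emph{Part (ii).} We have $\Qt(u)=\sum_i\psi(g_id^2(Y_i,u))$, where
$$
\psi(t)=\min_{0\le W\le1}\{Wt+\lambda(1-W)+\gamma(1-W)^2\}.
$$
The function $\psi$ is concave, nondecreasing and $1$-Lipschitz, so $\Qt$ is continuous. For the original version and $u\in\cN(y_0)$, (A2) gives
$$
\Qt(T(u))\le Q(T(u),\wt(u))\le\Qt(u)-c\xi n\,d^2(u,T(u)).
$$
The iterates from $u$ stay in $\cN(y_0)$ and converge to $u^*$, and $T(u)\ne u$ if $u\ne u^*$. Hence $\Qt(u)>\Qt(u^*)$ for all $u\in\cN(y_0)\setminus\{u^*\}$.

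\medskip\noindent
\emph{Part (iii).} The two versions coincide here. By the proof of (ii), it suffices to show that $\Qt(u)>\Qt(z)$ whenever $y=\db(u,z)>y_0$. Put
$$
\Gamma=\sum_{i\in I}g_i/D_g\ge2/m,\qquad \Lambda=\lambda+\gamma\ge\tau/2,\qquad \beta=3\alpha R .
$$
Since $y>R/(4B)$, we have $\kappa R<y/4$ and $\beta<y/40$. Also $\psi(0)=0$, and $\psi(t)=\Lambda$ for $t\ge\tau$. By concavity, $\psi(at)\ge a\Lambda\min(t/\tau,1)$ for $a\in[0,1]$ and $t\ge0$. For $i\in I$ we have $\db(Y_i,z)\le\beta$ and $\db(Y_i,u)\ge y-\beta$. So the terms with $i\in I$ contribute at least
\begin{equation}\label{eq:core}
\Gamma\big[\Lambda\min\{(y-\beta)^2/\tau,1\}-\beta^2\big]
\end{equation}
to $\Qt(u)-\Qt(z)$.

Suppose that $y\le R$. Then (\ref{eq:core}) is at least $\Gamma\{(y-\beta)^2/2-\beta^2\}>\Gamma y^2/4$. A term with $i\notin I$ and $e_i(z)>2R$ equals $\Lambda$ at both $z$ and $u$. Any other $i\notin I$ belongs to $J(R)$, and its term decreases by at most $\max\{e_i(z)^2-e_i(u)^2,0\}\le2ye_i(z)$. By (\ref{eq:key}), the total decrease is at most $2yM(R)/m\le\Gamma\kappa Ry<\Gamma y^2/4$. Hence $\Qt(u)>\Qt(z)$.

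Suppose that $y>R$. Then (\ref{eq:core}) is at least
$$
\Gamma\Lambda\{(1-3\alpha)^2-18\alpha^2\}\ge\Gamma\Lambda(1-7\alpha)>\Gamma\Lambda(1-\theta).
$$
The terms with $i\notin I$ decrease by at most $\ep n\Lambda\le\Gamma\Lambda(1-\theta)$ in total. Again $\Qt(u)>\Qt(z)$. \qed

\section{Proof of Proposition~\ref{prp:narrow}}

Put $\alpha=\theta/64$, $\kappa=\theta/8$, $E'=E_\alpha$ and $y_0=R/8$. The condition $\gamma\le\lambda/7$ gives $\sqrt\lambda\ge\sqrt{7/9}\,R\ge7R/8$. Hence $h\le R/8$ and $\delta_0\le R/4$. Since $\rb\le R/2$, Lemma~\ref{lem:fs} provides $A$ with $M(\delta)\le\kappa\delta$ for $0<\delta\le R/4$. On $J(\delta_0)$ we have $p_i\ge3R/4$, so $m|J(\delta_0)|\le\kappa/3\le1$. Also $4\kappa\delta_0\le R/16$. Thus Lemma~\ref{lem:contr} applies.

Since $\db(z,u_I)\le R/64$, we have $\cV(1/10)\subset\cN(y_0)$. For $u\in\cN(y_0)$ we have $\db(T(u),u_I)\le R/32+R/64<R/10$. This proves convergence at rate $\theta$ on $\cV(1/10)$.

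If $\gamma=0$, then $h=0$ and $u^*=z$. When $\theta^s\le1/n$, the iterate $u^{(s)}$ lies in $\cN(\delta)$ with $\delta=R/(8n)$. A single element of $J(\delta)$ would give $M(\delta)\ge3mR/4>\kappa\delta$, so $J(\delta)$ is empty. By Step~1 in the proof of Lemma~\ref{lem:contr}, $\wt(u^{(s)})=1_A$. Therefore $u^{(s+1)}=z$. \qed

\section{Proof of Proposition~\ref{prp:lower}}

All three parts use one construction, with positive outliers. Suppose that exactly $k$ observations equal $y>0$. Give them weight $1/2$, give weight $1$ to the smaller observations, and give weight $0$ to the larger ones. Let $S$ be the total weight, $\hat u$ the weighted mean, and $\ell=y-\hat u$. Assume that $\hat u\le\ell/24$, that the smaller observations are within $\ell/2$ of $\hat u$, and that the larger ones are farther than $2\ell$ from $\hat u$. For $0<q\le1/2$, take
$$
\gamma=q\ell^2,\qquad\lambda=(1-q)\ell^2,\qquad\tau=(1+q)\ell^2 .
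$$
Then $\hat u$ is an interior point of $\cV(1/20)$. For $u$ near $\hat u$, the smaller observations have weight $1$, the larger ones have weight $0$, and those at $y$ have weight $W(u)=\{\tau-(y-u)^2\}/(2\gamma)$. Since $W(\hat u)=1/2$,
$$
T(u)=y-\frac{S\ell}{S+k\{W(u)-1/2\}} .
$$
This is a strictly increasing concave function of $W(u)$. As $W'(\hat u)=\ell/\gamma$ and $W''=-1/\gamma$,
$$
T(\hat u)=\hat u,\qquad T'(\hat u)=\frac{k}{qS},\qquad T''(\hat u)<0 .
$$
If the algorithm converges at rate $\theta$ on $\cV(1/20)$, starting from $\hat u$ shows that $u^*=\hat u$, and then $T'(\hat u)\le\theta$. So it does not converge at that rate when $k/(qS)>\theta$.

\medskip\noindent
\emph{Part (i).} Place one outlier at $4^j$ for each $j=1,\ldots,\ep n$, and apply the construction with $y=4^j$ and $k=1$. Here $n/2\le S<n$ and $\hat u\le(y/3+y/2)/(n/2)\le y/25$. Hence $\ell=\ell_j\in[24y/25,y]$. The smaller observations lie in $[0,y/4]$ and the larger ones in $[4y,\infty)$, so the assumptions of the construction hold. For $0<q\le1/(n\theta)\le1/2$ we have $T'(\hat u)>\theta$. Let $F$ be the union over $j$ of the disjoint intervals $(\ell_j^2,\{1+1/(n\theta)\}\ell_j^2]$. Then
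$$
|F|_{\log}=\ep n\log\Big(1+\frac1{n\theta}\Big)\ge\frac{3\ep}{4\theta}.
$$

\medskip\noindent
\emph{Parts (ii) and (iii).} Place all $k=\ep n$ outliers at $y=1$. Then $S=n(1-\ep/2)$ and $\hat u=\ep/(2-\ep)\le1/39$, so the construction applies. For $\theta'\ge3\ep$, choose $q=k/(\theta'S)\in[\ep/\theta',1/2]$. This gives
$$
T'(\hat u)=\theta',\qquad \frac\gamma\tau=\frac q{1+q}\ge\frac{2\ep}{3\theta'} .
$$
Taking $\theta'=2\theta$ proves (ii).

For (iii), take $\theta'=1$. Then $T(\hat u+\sigma)=\hat u+\sigma-b\sigma^2+O(\sigma^3)$ with $b>0$. If $\sigma_0=u^{(0)}-\hat u$ is small and positive, $\sigma_s=u^{(s)}-\hat u$ decreases to zero and $1/\sigma_{s+1}-1/\sigma_s\to b$. Hence $s\sigma_s\to1/b$. \qed

\section{Proof of Proposition~\ref{prp:init}}

\emph{Part (i).} For $j\in I$, the ball of radius $2r$ about $Y_j$ contains all inliers, which are more than half of the sample. So the ball of radius $2r$ about $Y_{\hat\jmath}$ also contains more than half of the sample, and hence an inlier. This gives $d(Y_{\hat\jmath},u_I)\le3r$. Under the lower bound on $\tau$, we have $3\rb\le3\theta R/(128B)\le R/(5B)$.

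\medskip\noindent
\emph{Part (ii).} Apply Lemma~\ref{lem:stab} to $(1,\ldots,1)$ and $1_I$. They differ in $\ep n$ entries, and $e_i\le\sqrt{D_g}D_u$, so the $\db$-distance between the two fits is at most $B\ep\sqrt{D_g}D_u$.

\medskip\noindent
\emph{Part (iii).} We have $1-\Wt_i(u)\le D_gD_u^2/(2\gamma)<1/(2B)$. By (\ref{eq:member}) with $A=\{1,\ldots,n\}$, it follows that $\wt(u)\in\cW$ for every $u$. Moreover,
$$
|\Wt_i(u)-\Wt_i(v)|\le\frac{|e_i(u)^2-e_i(v)^2|}{2\gamma}\le\frac{\sqrt{D_g}D_u}{\gamma}\,\db(u,v).
$$
Lemma~\ref{lem:stab} gives $\db(T(u),T(v))\le(BD_gD_u^2/\gamma)\,\db(u,v)$. \qed

%---------------------------------------%
\end{document}
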